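# How many shots does it take to train a quantum readout?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum linear regression learns a linear readout of an unknown measurement on a $d$-dimensional system. The recently introduced Online Training (OT) has leading mean squared error $V_{\rm OT}/n$ after $n$ shots, and its authors ask whether this coefficient is minimal. We show that it is not, and determine the minimal coefficient $V_\star$ for every informationally complete measurement. An explicit method attains $V_\star$ from the same data, and no method does better in the local minimax sense. For Haar-random states, $V_\star$ is always strictly below $V_{\rm OT}$, and it is at most $2V_{\rm OT}/d$ when the effects have rank one. For rank-one effects we also prove a bound at every sample size. Finally, for Haar-random measurements with $\alpha d^2$ outcomes, where $\alpha$ is a large constant, relative mean squared error $\epsilon$ costs $\Theta(d^3/\epsilon)$ shots, against the $d^4/\epsilon$ of the OT law. One shot per random state suffices, and adaptive or entangled probes cannot improve the order.

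**Contents.** I. Introduction. II. Readouts and their training error. III. Weighted training. IV. Finite samples and quantum strategies. V. Conclusions. References. Supplemental Material.

## I. Introduction

Many quantum learning protocols keep the quantum device fixed and train only a linear function of its outcome probabilities. Quantum extreme learning machines are the standard example [1], and the general scheme is called quantum linear regression (QLR). The classical optimization is simple, so a central cost of training is the number of measurement shots.

Lo Monaco *et al.* [2] showed that ordinary least squares uses these shots poorly: at a fixed number of shots per state, its error has a floor. Romancino *et al.* [3] removed the floor with Online Training (OT), which first estimates the measurement and then inverts the estimate. Their perturbative analysis gives an error $V_{\rm OT}/n$, where $n$ is the total number of shots. For a projector target and their benchmark measurements, $V_{\rm OT}$ grows as $d^2$. They ask whether $V_{\rm OT}/n$ is the smallest asymptotic error of an unbiased readout trained without prior information.

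Here we replace this law by the optimal one. We identify the best coefficient $V_\star$ and attain it with a method that, like OT, is unbiased to leading order and needs no prior on the measurement (Theorem 1). The largest gain comes from positivity. An effect of rank $r$ has only $2dr-r^2$ free parameters, and the rank can be read from the data. Both benchmarks of Ref. [3] have rank one, and for them the error falls by a factor of at least $d/2$ (Theorem 2). We then show that the improved dependence on $d$ holds at finite sample size (Theorem 3) and cannot be beaten by any quantum strategy (Theorem 4).

Our methods draw on tomography and statistics. Inverse-probability weights [4], spectral thresholding and fixed-rank Fisher information [5], operator-norm error analysis [6], and optimized dual frames [7] are established tools for estimating states and observables. The optimality proofs use local asymptotic normality [8] and the integration by parts behind the van Trees inequality [9]. The closest sample-complexity results concern the reconstruction of a whole device with $m$ outputs. Nonadaptive single-copy tomography of a general measurement takes order $d^3+d^2m$ shots at fixed accuracy [10], while an isometry can be estimated with infidelity of order $d(m-d)/n$ [11]; see Ref. [12] for general channels. Those lower bounds do not apply to a single readout. The learner need not reconstruct the device, and may choose among many valid readouts after seeing the data.

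Section II fixes the setting. Section III gives the optimal coefficient, and Section IV the finite-sample results. We conclude in Section V. All proofs are in the Supplemental Material.

## II. Readouts and their training error

### A. Linear readout of an unknown measurement

*Setup —* The device is a POVM $\mu=(\mu_a)_{a=1}^m$ on $\mathbb C^d$, with $d\ge2$ and nonzero effects. It is informationally complete (IC) if the effects span the Hermitian operators. We write $\langle X,Y\rangle=\operatorname{Tr}X^\dagger Y$, with norm $\|X\|$, and $\|X\|_\infty$ for the operator norm. The traceless part of $X$ is $X_0$, and $|X)(Y|$ is the map $B\mapsto\langle Y,B\rangle X$. The symbol $\lesssim$ hides absolute constants.

The learner receives $n_{\rm tr}$ known, independent, identically distributed states $\rho_i$. Each is measured $N$ times, which gives frequencies $\hat p_{ai}$ with mean $p_a(\rho_i)=\langle\mu_a,\rho_i\rangle$. We put $n=Nn_{\rm tr}$.

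*Error —* The target is a known observable $O$ with $O_0\ne0$. A readout $w\in\mathbb R^m$ implements $O_w=\sum_aw_a\mu_a$, and is *exact* if $O_w=O$. The training states $\rho$ and the test states $\sigma$ have frames $F_{\rm tr}=\mathbb E|\rho)(\rho|$ and $F_{\rm te}=\mathbb E|\sigma)(\sigma|$. As in Ref. [3], we use exact test probabilities:

$$
\|X\|_{\rm te}^2=\langle X,F_{\rm te}X\rangle,\qquad L(w)=\|O_w-O\|_{\rm te}^2,\qquad \mathrm{MSE}=\mathbb E\,L(\hat w).
$$

*Haar states —* This term means that training and test states are Haar-random pure states. Then

$$
F_{\rm tr}=F_{\rm te}=\frac{1+|I)(I|}{d(d+1)},\qquad \|X\|_{\rm te}^2=\frac{\|X_0\|^2}{d(d+1)}+\Big(\frac{\operatorname{Tr}X}{d}\Big)^2. \tag{1}
$$

The best constant prediction has error $\|O_0\|^2/[d(d+1)]$. The MSE divided by this number is the *relative error*.

*Readout variance —* Let $q_a=\operatorname{Tr}\mu_a/d$, $\bar w=\sum_aq_aw_a$ and

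$$
v(w)=\sum_aq_a(w_a-\bar w)^2,\qquad v_\star=\min_{w\ \rm exact}v(w).
$$

For rank-one effects we write $\mu_a=dq_a\tau_a$, where $\tau_a=\phi_a\phi_a^\dagger$ is a projector, and put $t_a=\tau_a-I/d$.

### B. Error of Online Training

OT fits each effect by unweighted least squares, and returns the minimum-norm readout that is exact for the fitted effects. Let $w^{\rm ex}$ be the minimum-norm exact readout of the true POVM. The law of Ref. [3] is $\mathrm{MSE}\simeq V_{\rm OT}/n$, where for large $n_{\rm tr}$

$$
V_{\rm OT}=\mathbb E_\rho\sum_ap_a(\rho)\big(w^{\rm ex}_a-\langle O,\rho\rangle\big)^2\,\|F_{\rm tr}^{-1}\rho\|_{\rm te}^2. \tag{2}
$$

For Haar states this is

$$
V_{\rm OT}=d^2v(w^{\rm ex})-\frac d{d+1}\|O_0\|^2. \tag{3}
$$

Ref. [3] uses two benchmarks. A *Haar POVM* has $\mu_a=K^\dagger|a\rangle\langle a|K$ for a Haar-random isometry $K\in\mathbb C^{m\times d}$. A *balanced 2-design* has $q_a=1/m$ and projectors $\tau_a$ forming a 2-design. For the latter [3],

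$$
v_\star=\frac{d+1}{d}\|O_0\|^2,\qquad V_{\rm OT}=\frac{d^2(d+2)}{d+1}\|O_0\|^2. \tag{4}
$$

## III. Weighted training

In this section $N$ is fixed, $\mu$ is IC, and both frames are invertible. We also assume that $p_a(\rho)>0$ almost surely for each $a$. The conditions on the states hold for Haar states and for products of Haar states.

### A. The optimal coefficient

*Information about one effect —* Let $P_a$ project onto the support of $\mu_a$. The operators of the same rank as $\mu_a$ have tangent space

$$
T_a=\{X=X^\dagger:P_a^\perp XP_a^\perp=0\}.
$$

The orthogonal projection $\Pi_a$ onto $T_a$ satisfies

$$
\|\Pi_a\rho\|^2\le2\|P_a\rho\|^2\le2\langle P_a,\rho\rangle. \tag{5}
$$

Hence the Fisher operator $J_a=\mathbb E_\rho\big[|\Pi_a\rho)(\Pi_a\rho|/p_a(\rho)\big]$ is finite. It is positive definite on $T_a$. Let $C_a$ be its inverse there, extended by zero, and put $\Gamma_j=\sum_aw_a^jC_a$. The operator $\Gamma_0=\sum_aC_a$ is invertible, because $\mu_a\in T_a$ and $\mu$ is IC. We define

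$$
Q(w)=\operatorname{Tr}\big[F_{\rm te}(\Gamma_2-\Gamma_1\Gamma_0^{-1}\Gamma_1)\big],\qquad V_\star=\min_{w\ \rm exact}Q(w). \tag{6}
$$

*The method —* Weighted training has three steps.

1. Fit the effects by unweighted least squares on the first $\lceil n^{3/4}\rceil$ states. Set all eigenvalues below $n^{-1/6}$ to zero. Call the resulting pilot estimates $\tilde\mu_a$, and their tangent spaces $\tilde T_a$.
2. Put $h_a(\rho)=1/(\langle\tilde\mu_a,\rho\rangle+n^{-1/12})$. On the remaining states, minimize $\sum_{a,i}h_a(\rho_i)(\hat p_{ai}-\langle X_a,\rho_i\rangle)^2$ over $X_a\in\tilde T_a$ with $\sum_aX_a=I$. Call the solution $\hat\mu$.
3. Let $\hat G_a$ be the average of $h_a(\rho_i)|\rho_i)(\rho_i|$ over these states, and $\hat C_a$ the inverse of its compression to $\tilde T_a$. Return the minimizer $\hat w$ in Eq. (6), computed with $\hat C_a$ and $\hat\mu_a$.

If a step has no unique solution, or if $|\hat w|>n$, return $\hat w=0$. The data enter through running sums and are read once. The method uses $F_{\rm te}$, which defines the loss. It is not told the ranks or the training ensemble.

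*Optimality —* Call a sequence of POVMs $\mu^{(n)}$ *admissible* if it converges to $\mu$ and $\operatorname{rank}\mu^{(n)}_a=\operatorname{rank}\mu_a$ for all $a$. Along such a sequence, both the data and the loss refer to $\mu^{(n)}$.

**Theorem 1.** *Let $n_{\rm tr}\to\infty$.*

*(a) Along every admissible sequence, including the constant one, weighted training satisfies*

$$
n\,\mathrm{MSE}\to V_\star,\qquad \mathbb E\,O_{\hat w}-O=o(n^{-1/2}).
$$

*(b) For every training method, biased or not, there is an admissible sequence along which $\liminf n\,\mathrm{MSE}\ge V_\star$.*

Part (a) concerns the full expected error, including the rare datasets on which an inversion is ill conditioned. The proof is in Appendix A.

### B. Dependence on rank and dimension

**Theorem 2.** *Always $V_\star\le V_{\rm OT}$. For Haar states the following hold.*

*(a) $V_\star<V_{\rm OT}$.*

*(b) If all effects have rank at most $r$, then $V_\star\le2(r+1)d\,v_\star\le\frac{3(r+1)}{d}V_{\rm OT}$.*

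*(c) If all effects have rank one, then $V_\star\le\frac{2d^2}{d+1}v_\star\le\frac2dV_{\rm OT}$.*

*(d) For a balanced 2-design, $(2d-3)\|O_0\|^2\le V_\star\le2d\,\|O_0\|^2$.*

The proof is in Appendix B. Together with Theorem 1, this answers the question of Ref. [3] in the negative, with unbiasedness understood to leading order, as it is for OT. For a rank-one projector target and a complete set of mutually unbiased bases,

$$
V_{\rm OT}=\frac{d(d-1)(d+2)}{d+1},\qquad V_\star\le2(d-1).
$$

At $d=13$, the largest dimension simulated in Ref. [3], the coefficient drops from about $167$ to at most $24$.

## IV. Finite samples and quantum strategies

Theorem 1 holds at fixed $d$, so it does not say how many shots are needed before the gain appears. We now settle this for rank-one effects. Test states are Haar-random throughout this section.

### A. Spectral training

*The method —* Take Haar training states, $N=1$ and $n\ge2$. Put $k=\lceil n/2\rceil$ and $D=d+\ln m$. Choose $\gamma\ge1$ and put $\lambda=\gamma d^2D/k$.

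1. Let $n_a$ count outcome $a$ among the first $k$ records. Sum the states that gave this outcome, and let $\hat\tau_a$ project onto a top eigenvector of the sum, with ties broken uniformly. Put $\hat\xi_a=d(n_a/k)(\hat\tau_a-I/d)$ and $\hat q_a=(n_a+D)/k$.
2. Let $\hat x$ minimize
$$
\Big\|\sum_ax_a\hat\xi_a-O_0\Big\|^2+\lambda\sum_a\hat q_ax_a^2. \tag{7}
$$
3. Return $\hat w_a=\hat x_a+\operatorname{Tr}O/d-\hat c$, where $\hat c$ is the mean of $\hat x_b$ over the outcomes $b$ of the remaining records.

The sums in step 1 are among those that OT already stores.

*Error bound —* We measure how strongly the effects overlap by

$$
\beta=\sup_{B=B^\dagger,\ \|B\|=1}\sum_a\langle t_a,B\rangle^2 .
$$

A balanced 2-design has $\beta=m/[d(d+1)]$.

**Theorem 3.** *For every rank-one POVM, IC or not, and every $n\ge2$, spectral training satisfies*

$$
\mathrm{MSE}\lesssim\Big(1+\frac\beta\gamma\Big)^2\inf_{w\in\mathbb R^m}\Big[L(w)+\frac{\gamma\,(d+\ln m)}{n}\,v(w)\Big].
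$$

For mutually unbiased bases $\beta=1$, so $\gamma=1$ gives $\mathrm{MSE}\lesssim d\|O_0\|^2/n$ at every sample size. The proof is in Appendix C.

### B. A bound for all quantum strategies

A *quantum strategy* uses the measurement at most $n$ times and outputs a readout. It may use ancillas, entangled probes, quantum memory and adaptive operations.

**Theorem 4.** *Let $m>d$. Averaged over a Haar POVM, the relative error of every quantum strategy is at least*

$$
\left(1+\sqrt{\frac{n+d(m-d)+1}{d^3}}\right)^{-2}.
$$

**Corollary 5.** *There is an absolute constant $\alpha_0$ with the following property. For Haar POVMs with $\alpha_0d^2\le m\le\alpha d^2$ and any $n\ge2$, the smallest average relative error of a quantum strategy is*

$$
\Theta\big(\min\{1,d^3/n\}\big),
$$

*with constants that depend only on $\alpha$. Spectral training with $\gamma=1$ attains this order.*

Both statements are proved in Appendix D. The OT law corresponds to a relative error of order $d^4/n$.

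## V. Conclusions

OT has the optimal dependence on the number of shots, but its coefficient is not the minimum. That minimum is $V_\star$, and it is reached by changing only the classical processing. For the rank-one benchmarks the saving is a factor of order $d$. For the Haar POVMs of Corollary 5, more elaborate experiments can save at most a further constant.

Two limitations remain. The gain of order $d$ is proved for effects of exactly low rank. For noisy effects of full rank, Theorems 1 and 2(a) still apply, but we do not claim a gain that grows with $d$. Also, the finite-sample bound covers only rank one and $N=1$. Extending it to approximately low rank would be the natural next step for experiments.

# Supplemental Material

We use the Hoeffding, Bernstein and Davis–Kahan inequalities, and the usual norm bounds for Gaussian matrices, in their textbook forms [13].

## Appendix A: The optimal coefficient

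We first record two properties of $Q$, and then prove the two parts of Theorem 1.

### 1. The quadratic form

Let $\mathcal T=\{(X_a)\in\bigoplus_aT_a:\sum_aX_a=0\}$, with inner product $\sum_a\langle X_a,J_aX'_a\rangle$ and an orthonormal basis $(e_j)$. For $X\in\mathcal T$ put $A_Xw=\sum_aw_aX_a$.

The orthogonal complement of $\mathcal T$ in $\bigoplus_aT_a$ consists of the tuples $(C_aY)_a$. Therefore $\sum_j|e_{j,a})(e_{j,b}|=\delta_{ab}C_a-C_a\Gamma_0^{-1}C_b$, and

$$
Q(w)=\sum_j\|A_{e_j}w\|_{\rm te}^2. \tag{A1}
$$

In particular, $Q$ is unchanged when a constant is added to $w$.

Take nonzero vectors $\phi,\chi$ in the supports of $\mu_a,\mu_b$, with $a\neq b$. Both $\phi\chi^\dagger+\chi\phi^\dagger$ and $i(\phi\chi^\dagger-\chi\phi^\dagger)$ lie in $T_a\cap T_b$, and at least one is nonzero. Placing it in slot $a$ and its negative in slot $b$ gives an element of $\mathcal T$. So $Q(w)=0$ forces $w$ to be constant. Since the effects sum to $I$,

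$$
w\mapsto Q(w)+\|O_w\|^2\quad\text{is positive definite.} \tag{A2}
$$

The minimizer $w^\star$ in Eq. (6) therefore solves an invertible Lagrange system. It is unique and depends continuously on $(C_a,\mu_a)_a$.

### 2. Proof of Theorem 1(a)

Write $\nu=\mu^{(n)}$ and, in this subsection, $p_a(\rho)=\langle\nu_a,\rho\rangle$. Constants may depend on everything except $n$. An event is *negligible* if its probability is $O(e^{-n^c})$ for some $c>0$.

*The pilot —* Apply Hoeffding's inequality to the empirical state frame and to the average of $(\hat p_{ai}-p_a(\rho_i))\rho_i$. Outside a negligible event, the first fit is within $O(n^{-1/3})$ of $\nu$. The nonzero eigenvalues of $\nu_a$ stay bounded below. So for large $n$, $\tilde\mu_a$ has the correct rank, and both it and its support projector $\tilde P_a$ have error $O(n^{-1/3})$. Consequently

$$
R_a:=\tilde P_a^\perp\nu_a\tilde P_a^\perp=O(n^{-2/3}),\qquad \nu_a-R_a\in\tilde T_a .
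$$

Let $\tilde\Pi_a$ project onto $\tilde T_a$. Using Eq. (5), we also have

$$
h_a\le n^{1/12},\qquad h_ap_a\le1,\qquad h_a\|\tilde\Pi_a\rho\|^2=O(1).
$$

Moreover $h_a(\rho)\to1/\langle\mu_a,\rho\rangle$ for almost every $\rho$.

Let $\hat{\mathbb E}$ denote the average over the second batch. Dominated convergence applies along any sequence of pilots with these properties. Together with Hoeffding's inequality, it gives

$$
\hat C_a\to C_a,\qquad \hat{\mathbb E}\big[h_a^2p_a|\tilde\Pi_a\rho)(\tilde\Pi_a\rho|\big]\to J_a,\qquad \hat{\mathbb E}\big[h_ah_bp_ap_b|\rho)(\rho|\big]\to F_{\rm tr},
$$

uniformly outside a negligible event. This event depends only on the pilot and the states. We condition on a pilot and states outside it.

*The weighted fit —* Without the constraint $\sum_aX_a=I$, the solution is $\bar\mu_a=\hat C_a\hat{\mathbb E}[h_a\hat p_a\rho]$. Since $\hat C_a\hat G_a$ is the identity on $\tilde T_a$, its conditional mean is

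$$
\nu_a+(\hat C_a\hat G_a-1)R_a=\nu_a+O(n^{-7/12}).
$$

The multinomial covariance $(\delta_{ab}p_a-p_ap_b)/N$ gives

$$
n\operatorname{Cov}(\bar\mu_a,\bar\mu_b)\to\delta_{ab}C_a-C_aF_{\rm tr}C_b. \tag{A3}
$$

The constrained solution is $\hat\mu_a=\bar\mu_a+\hat C_a\hat\Gamma_0^{-1}(I-\sum_b\bar\mu_b)$. Put $\delta_a=\hat\mu_a-\nu_a$. For fixed $w$,

$$
\sum_aw_a\delta_a=\sum_a(w_a-\hat\Lambda)(\bar\mu_a-\nu_a),\qquad \hat\Lambda=\hat\Gamma_1\hat\Gamma_0^{-1}\to\Lambda=\Gamma_1\Gamma_0^{-1}.
$$

Since $\sum_a(w_a-\Lambda)C_a=0$, the second term of Eq. (A3) drops out. Thus

$$
n\,\mathbb E\Big\|\sum_aw_a\delta_a\Big\|_{\rm te}^2\to\sum_a\operatorname{Tr}\big[F_{\rm te}(w_a-\Lambda)C_a(w_a-\Lambda)^T\big]=Q(w). \tag{A4}
$$

We also have $\mathbb E\delta_a=O(n^{-7/12})$ and $\mathbb E\|\delta_a\|^2=O(1/n)$.

*The readout —* Each $\delta_a$ is an average of conditionally independent terms of size $O(n^{1/12})$. So $\|\delta_a\|\le n^{-1/3}$ outside a further negligible event, and then $\hat w\to w^\star$ uniformly. Because $\sum_a\hat w_a\hat\mu_a=O$,

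$$
O_{\hat w}-O=-\sum_a\hat w_a\delta_a=-\sum_aw^\star_a\delta_a+o(1)\sum_a\|\delta_a\| .
$$

The negligible events do not affect the limits, since $|\hat w|\le n$ and the conditioned $\delta_a$ are polynomially bounded. Equation (A4) and the two moment bounds give both claims. ∎

### 3. Proof of Theorem 1(b)

*The local model —* The spaces $T_a$ span the Hermitian operators. So near $\mu$ the POVMs with the same ranks form a smooth manifold with tangent space $\mathcal T$. Take a chart $\mu(\theta)=\mu+\theta+O(|\theta|^2)$, with $\theta\in\mathcal T$.

The matrix square root is smooth at fixed rank. Hence $\langle\mu_a(\theta),\rho\rangle^{1/2}=\|\mu_a(\theta)^{1/2}\rho^{1/2}\|$ is Lipschitz in $\theta$, uniformly in $\rho$. It is differentiable at $0$ for almost every $\rho$. By dominated convergence, the law of one state and its $N$ outcomes is differentiable in quadratic mean at $0$. In the basis $(e_j)$, its Fisher information is $N$ times the identity.

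By local asymptotic normality [8, Theorem 7.2], the likelihood ratios $\ell_n(h)$ of $\mu(h/\sqrt n)$ against $\mu$ converge in law under $\mu$, jointly for finitely many $h$, to

$$
\ell_Z(h)=\exp\big(h\cdot Z-|h|^2/2\big),\qquad Z\text{ standard Gaussian}.
$$

*The Bayes risk —* Let $\pi$ be the prior under which the coordinates of $h$ are independent and uniform on a regular grid in $[-R,R]$ with at least two points. Let $L_{n,h}$ be the loss for $\mu(h/\sqrt n)$. For any method, the $\pi$-average of $n\,\mathrm{MSE}$ is at least $\mathbb E_\mu\Psi_n(\ell_n)$, where

$$
\Psi_n(\ell)=\inf_w\sum_h\pi(h)\ell(h)\,nL_{n,h}(w).
$$

We claim that, if deterministic weights $\ell_n$ converge to $\ell>0$, then

$$
\liminf\Psi_n(\ell_n)\ge\Psi(\ell):=\inf_{B=B^\dagger,\ w\ \rm exact}\ \sum_h\pi(h)\ell(h)\|B+A_hw\|_{\rm te}^2 . \tag{A5}
$$

To see this, take near-minimizers $w_n$ along a subsequence with bounded objective, and put $B_n=\sqrt n\,(\sum_aw_{n,a}\mu_a-O)$. Then $B_n+A_hw_n+O(|w_n|/\sqrt n)$ is bounded for every grid point $h$. Subtracting neighbouring points and using Eq. (A1) gives $Q(w_n)^{1/2}=O(1)+o(|w_n|)$. Dividing by $\sqrt n$ gives the same bound for $\|\sum_aw_{n,a}\mu_a\|$. By Eq. (A2), $w_n$ is bounded, and then so is $B_n$. Any limit point of $w_n$ is exact, which proves Eq. (A5).

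By Skorokhod's representation and Fatou's lemma, the limit inferior of the Bayes risk is at least $\mathbb E\Psi(\ell_Z)$. This is a Bayes risk for the observation $Y=h+Z$. Given $Y$, the coordinates of $h$ are independent, with variances $s(Y_j)$. Minimizing over $B$ removes the posterior mean, so

$$
\mathbb E\Psi(\ell_Z)=\mathbb E\inf_{w\ \rm exact}\sum_js(Y_j)\|A_{e_j}w\|_{\rm te}^2\ge V_\star\,\mathbb E\min_js(Y_j).
$$

As the mesh tends to zero, each posterior tends to a unit Gaussian truncated to $[-R,R]$. As $R\to\infty$, its variance tends to $1$ in probability. So for each $\eta>0$ there is a finite grid with $\liminf_n\max_hn\,\mathrm{MSE}\ge V_\star-\eta$. Let $\eta\to0$ slowly enough with $n$, and choose the worst grid point at each $n$. This gives the admissible sequence. ∎

## Appendix B: Comparison with OT

We prove Theorem 2, starting from a general upper bound on $Q$.

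*A variational bound —* Suppose that bounded Hermitian-valued functions $\varphi_a(\rho)$ satisfy

$$
\sum_a\mathbb E\big[\langle X_a,\rho\rangle\varphi_a(\rho)\big]=A_Xw\quad\text{for all }X\in\mathcal T. \tag{B1}
$$

The scores $\langle e_{j,a},\rho\rangle/p_a(\rho)$ are orthonormal functions of the random pair $(\rho,a)$. Bessel's inequality and Eq. (A1) give

$$
Q(w)\le\sum_a\mathbb E\big[p_a(\rho)\|\varphi_a(\rho)\|_{\rm te}^2\big]. \tag{B2}
$$

Equality requires each component of $\varphi$ to lie in the span of the scores. In that case $p_a(\rho)\varphi_a(\rho)$ is almost surely linear in $\rho$.

*The general inequality and part (a) —* The choice $\varphi_a=(w_a^{\rm ex}-\langle O,\rho\rangle)F_{\rm tr}^{-1}\rho$ satisfies Eq. (B1), because $\sum_aX_a=0$. By Eq. (2), $V_\star\le Q(w^{\rm ex})\le V_{\rm OT}$.

For Haar states, equality would make $p_a(\rho)(w^{\rm ex}_a-\langle O,\rho\rangle)\langle O,\rho\rangle$ linear on all pure states, by continuity. Restrict it to the vectors $\cos(\theta/2)\phi+\sin(\theta/2)\chi$, where $\phi,\chi$ are unit eigenvectors of $O$ with different eigenvalues. Choose $a$ so that $p_a$ does not vanish identically there. The product is then a trigonometric polynomial in $\theta$ of degree at least two. A linear function of $\rho$ has degree at most one, so the inequality is strict.

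*Part (b) —* Let $F_a$ be the compression of the frame (1) to $T_a$. The choice $\varphi_a=(w_a-\bar w)F_a^{-1}\Pi_a\rho$ satisfies Eq. (B1). By Eqs. (1) and (5),

$$
\|F_a^{-1}\Pi_a\rho\|_{\rm te}^2=\langle\Pi_a\rho,F_a^{-1}\Pi_a\rho\rangle\le2d(d+1)\langle P_a,\rho\rangle,
\qquad
\mathbb E\big[p_a\langle P_a,\rho\rangle\big]\le\frac{(r+1)q_a}{d+1}.
$$

So $Q(w)\le2(r+1)d\,v(w)$.

Kadison's inequality $\sum_ax_a^2\mu_a\succeq O_x^2$, with $x=w-\bar w$, gives $d\,v(w)\ge\|O_0\|^2$ for exact $w$. By Eq. (3),

$$
V_{\rm OT}\ge\frac{d^3}{d+1}\,v_\star. \tag{B3}
$$

Since $(d+1)/d\le3/2$, part (b) follows.

*Part (c) —* An element of $T_a$ is $X=s\tau_a+y\phi_a^\dagger+\phi_ay^\dagger$, with $s$ real and $y\perp\phi_a$. For $\rho=\psi\psi^\dagger$ and $z=\phi_a^\dagger\psi$,

$$
\mathbb E\frac{\langle X,\rho\rangle^2}{|z|^2}=\mathbb E\Big(s|z|+2\operatorname{Re}\frac{z\,\psi^\dagger y}{|z|}\Big)^2=\frac{s^2+2|y|^2}{d}=\frac{\|X\|^2}{d}.
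$$

Thus $C_a=d^2q_a\Pi_a$, where $\Pi_a=\{\tau_a,\cdot\}-|\tau_a)(\tau_a|$ and braces denote the anticommutator. Since $\operatorname{Tr}\Pi_a=2d-1$ and $\langle I,\Pi_aI\rangle=1$, we have $\operatorname{Tr}F_{\rm te}\Pi_a=2/(d+1)$. Evaluating the $\Gamma_j$ at $x=w-\bar w$ gives

$$
Q(w)\le\operatorname{Tr}F_{\rm te}\Gamma_2=\frac{2d^2}{d+1}v(w).
$$

With Eq. (B3), this proves (c).

*Part (d) —* The upper bound follows from (c) and Eq. (4). For the lower bound, note that

$$
\sum_adq_a\langle\tau_a,B\rangle^2\le\sum_adq_a\langle\tau_a,B^2\rangle=\|B\|^2. \tag{B4}
$$

Hence $\Gamma_0=d\,[2-\sum_adq_a|\tau_a)(\tau_a|]\succeq d$. For exact $w$ we have $\Gamma_1=d(\mathcal A-\mathcal B)$, with $\mathcal A=\{O_0,\cdot\}$ and $\mathcal B=\sum_adq_ax_a|\tau_a)(\tau_a|$. Direct calculation gives

$$
\operatorname{Tr}\mathcal A^2=2d\|O_0\|^2,\qquad \operatorname{Tr}\mathcal A\mathcal B=2\|O_0\|^2,\qquad(\mathcal A-\mathcal B)I=O_0 .
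$$

Also $\operatorname{Tr}\mathcal B^2\le d\,v(w)$, because $2x_ax_b\le x_a^2+x_b^2$ and $\sum_bdq_b\langle\tau_a,\tau_b\rangle^2\le1$. Therefore

$$
Q(w)\ge\operatorname{Tr}F_{\rm te}\Gamma_2-\frac1d\operatorname{Tr}F_{\rm te}\Gamma_1^2\ge\frac{d(2d-1)v(w)-(2d-3)\|O_0\|^2}{d+1}.
$$

By Eq. (4), this is at least $(2d-3)\|O_0\|^2$. ∎

## Appendix C: Error of spectral training

We first bound the norms of two random linear maps. We then apply these bounds to the estimated effects and deduce Theorem 3.

For matrices $X_1,\dots,X_m$ write $[\![X_a]\!]=\sup\{\|\sum_ay_aX_a\|:y\in\mathbb R^m,\ |y|=1\}$. For a nonnegative random variable $U$, we write $U\lesssim_*u$ if $(\mathbb EU^p)^{1/p}\le c_pu$ for all $p\ge1$, where $c_p$ depends only on $p$. By Hölder's inequality, such bounds can be multiplied.

### 1. A Gaussian estimate

The following moment comparison is in the manner of Refs. [14, 15].

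**Lemma C1.** *Let $g_a,g'_a$ be independent circular complex Gaussian vectors with covariance $I/d$, and let $z_a\in\mathbb C^d$ be fixed. Then*

$$
[\![g_az_a^\dagger]\!]^2\lesssim_*\max_a|z_a|^2+\frac1d\Big\|\sum_az_az_a^\dagger\Big\|_\infty,\qquad
[\![g_ag_a^\dagger-g'_ag_a'^\dagger]\!]^2\lesssim_*1+\frac m{d^2}.
$$

*Proof.* Rescale so that $\max_a|z_a|=1$. Put $E_a=\bar z_a\bar z_a^\dagger$ and $s=\lceil\|\sum_aE_a\|_\infty\rceil$. The first quantity is at most $\|R\|_\infty$, where $R=\sum_ag_ag_a^\dagger\otimes E_a$. By Wick's formula,

$$
\mathbb E\operatorname{Tr}R^p=\sum_{\pi\in S_p}\kappa_\pi\operatorname{Tr}\sum_{a\circ\pi=a}E_{a_1}\cdots E_{a_p},
$$

where $\kappa_\pi\ge0$ depends only on $\pi$ and $d$.

The inner sum has operator norm at most $s^{c(\pi)}$, where $c(\pi)$ counts cycles. To see this, attach a register $\mathbb C^m$ to each nontrivial cycle and write the sum as a product of $p$ operators. The leftmost position of a cycle contributes $\sum_aE_a\otimes\langle a|$, and the rightmost contributes $\sum_aE_a\otimes|a\rangle$. Each has norm at most $\sqrt s$. Its other positions contribute $\sum_aE_a\otimes|a\rangle\langle a|$, of norm at most $1$. A fixed point contributes $\sum_aE_a$, of norm at most $s$.

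Applying Wick's formula again,

$$
\mathbb E\operatorname{Tr}R^p\le d\sum_\pi\kappa_\pi s^{c(\pi)}=d\,\mathbb E\operatorname{Tr}\Big(\sum_{a\le s}g_ag_a^\dagger\Big)^p\le d^2\Big(c\,\frac{d+s+p}{d}\Big)^p
$$

for an absolute constant $c$. Using the exponent $\max\{p,d\}$ proves the first bound.

For the second, $gg^\dagger-g'g'^\dagger=hh'^\dagger+h'h^\dagger$, where $h,h'=(g\pm g')/\sqrt2$ are independent copies of $g$. Apply the first bound conditionally on the $h'_a$. Then use $\max_a|h'_a|^2\lesssim_*1+(\ln m)/d\lesssim1+m/d^2$ and $\|\sum_ah'_ah_a'^\dagger\|_\infty\lesssim_*1+m/d$. ∎

### 2. Error of the estimated effects

*One outcome at a time —* Put $\varepsilon_a=1-\langle\hat\tau_a,\tau_a\rangle$. Given the outcomes, the states are independent. Those with outcome $a$ have density $d\langle\tau_a,\rho\rangle$ with respect to Haar measure, and mean $(I+\tau_a)/(d+1)$. For a unit vector $u$, Hölder's inequality bounds the $j$th moment of $(d+1)u^\dagger\rho u$ under this law by $(j+1)!$.

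Let $\bar\rho_a$ be the average of these states. If $n_a\ge d+s$, Bernstein's inequality on a $1/4$-net gives

$$
\|(d+1)\bar\rho_a-I-\tau_a\|_\infty^2\lesssim(d+s)/n_a
$$

with probability at least $1-2e^{-s}$. By Davis–Kahan, $n_a\varepsilon_a\lesssim d+s$ on this event. The last bound is trivial if $n_a<d+s$. Bernstein's inequality also gives $|n_a-kq_a|\le\sqrt{2kq_as}+s$ with the same probability.

Take $s=tD$ with $t\ge1$, and a union bound over $a$. With probability at least $1-4e^{-t}$, the following hold for all $a$ with $\Theta\lesssim t^2$:

$$
n_a\varepsilon_a\le\Theta D,\qquad(n_a-kq_a)^2\le\Theta D(n_a+D),\qquad\frac1\Theta\le\frac{n_a+D}{kq_a+D}\le\Theta. \tag{C1}
$$

Let $\Theta\ge1$ now denote the smallest such number. Then $\Theta\lesssim_*1$.

*All outcomes together —* Let $\xi_a=dq_at_a$ be the traceless part of $\mu_a$. We claim that

$$
\mathcal E:=[\![(\hat\xi_a-\xi_a)/\sqrt{\hat q_a}]\!]\quad\text{satisfies}\quad\mathcal E^2\lesssim_*\lambda_0:=\beta d^2D/k. \tag{C2}
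$$

The conditional law of $\hat\tau_a$ is invariant under unitaries fixing $\phi_a$. So $\hat\tau_a$ projects onto $\sqrt{1-\varepsilon_a}\,\phi_a+\sqrt{\varepsilon_a}\,u_a$, where the $u_a$ are independent uniform unit vectors in $\phi_a^\perp$. With $U_a=u_au_a^\dagger-(I-\tau_a)/(d-1)$,

$$
\hat\xi_a-\xi_a=\frac{dn_a}k\Big[\sqrt{\varepsilon_a(1-\varepsilon_a)}\,(u_a\phi_a^\dagger+\phi_au_a^\dagger)+\varepsilon_aU_a-\frac{d\,\varepsilon_a}{d-1}t_a\Big]+\frac dk(n_a-kq_a)t_a .
$$

By Eq. (C1), each scalar coefficient divided by $\sqrt{\hat q_a}$ has modulus $\lesssim d\sqrt{\Theta D/k}$. Since $[\![t_a]\!]^2=\beta$, it remains to bound $[\![u_a\phi_a^\dagger]\!]^2$ and $[\![U_a]\!]^2$ by $\beta$.

Realize $u_a$ as the direction of $(I-\tau_a)g_a$. Then $\mathbb E[g_a\mid u_a]=c_du_a$ with $c_d\gtrsim1$, and

$$
\mathbb E[g_ag_a^\dagger-g'_ag_a'^\dagger\mid u_a]=\frac{d-1}dU_a .
$$

Jensen's inequality and Lemma C1 give

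$$
[\![u_a\phi_a^\dagger]\!]^2+[\![U_a]\!]^2\lesssim_*1+\frac m{d^2}+\frac1d\Big\|\sum_a\tau_a\Big\|_\infty .
$$

Now $\beta\ge\|t_a\|^2\ge1/2$, and the trace of $\sum_a|t_a)(t_a|$ gives $\beta\ge m/[d(d+1)]$. By Cauchy–Schwarz, $\|\sum_a\tau_a\|_\infty\le m/d+\sqrt{m\beta}\lesssim d\beta$. This proves Eq. (C2).

### 3. Proof of Theorem 3

Fix $w$ and put $x=w-\bar w$, so that $\sum_ax_a\xi_a=(O_w)_0$. Obtain $x'$ from $x$ by setting to zero the coordinates with $kq_a<D$. The definition of $\beta$ and Eq. (C1) give

$$
\Big\|\sum_a(x_a-x'_a)\xi_a\Big\|^2\le\lambda_0v(w),\qquad\sum_a\hat q_ax_a'^2\le2\Theta\,v(w).
$$

Let $M$ be the minimum of the objective (7). Evaluating the objective at $x'$ gives

$$
M\le3\|(O_w-O)_0\|^2+\big[3\lambda_0+2\Theta(3\mathcal E^2+\lambda)\big]v(w). \tag{C3}
$$

By the triangle and Cauchy–Schwarz inequalities, the traceless error of the output obeys

$$
\|(O_{\hat w}-O)_0\|^2=\Big\|\sum_a\hat x_a\xi_a-O_0\Big\|^2\le(1+\mathcal E^2/\lambda)M .
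$$

The trace error is $\operatorname{Tr}(O_{\hat w}-O)/d=\sum_aq_a\hat x_a-\hat c$. The remaining outcomes have law $(q_a)$ and are independent of $\hat x$. Since $q_a\le\Theta\hat q_a$, the conditional mean square of this error is at most

$$
\frac{\sum_aq_a\hat x_a^2}{\lfloor n/2\rfloor}\le\frac{\Theta M}{\lambda\lfloor n/2\rfloor}\lesssim\frac{\Theta M}{d^2}.
$$

By Eq. (1), $\mathrm{MSE}\lesssim d^{-2}\,\mathbb E[(\Theta+\mathcal E^2/\lambda)M]$. Insert Eqs. (C2) and (C3), and use $\lambda_0/\lambda=\beta/\gamma$ and $\lambda/d^2\le2\gamma D/n$. ∎

## Appendix D: Limits of quantum strategies

We first prove an inequality that holds separately for each output of a strategy. This is what allows the readout to depend on the data. We then deduce Theorem 4 and Corollary 5.

### 1. An inequality for polynomials of an isometry

For $W=\operatorname{diag}(w)$ and an isometry $K$, put

$$
A=K^\dagger WK=O_w,\qquad Y=(I-KK^\dagger)WK,\qquad S=Y^\dagger Y=K^\dagger W^2K-A^2 .
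$$

Then $\operatorname{Tr}S=d\,v(w)-\|A_0\|^2$. Integrals below are over Haar-random $K$, and $n'=n+d(m-d)+1$.

**Lemma D1.** *If $f$ is a homogeneous holomorphic polynomial of degree $n$ in the entries of $K$, then*

$$
\int|f|^2\|A-O\|^2\ge\frac{d^2}{n'}\int|f|^2\operatorname{Tr}S .
$$

*Proof.* Extend $Y$ to matrices of full rank by $Y=(I-K(K^\dagger K)^{-1}K^\dagger)WK$. For a $d\times d$ matrix $B$, let $Z_B=\sum_{a,j}(YB)_{aj}\,\partial/\partial K_{aj}$, with Wirtinger derivatives. Let $\bar Z_B$ be its conjugate and $\delta_B=\sum_{a,j}\partial(YB)_{aj}/\partial K_{aj}$ its divergence.

Since $K^\dagger Y=0$, both $Z_B$ and $\bar Z_B$ annihilate $K^\dagger K$. Integrate by parts in $\mathbb C^{m\times d}$ against a function of $K^\dagger K$, and let that function concentrate at $I$. For smooth $g$ this gives

$$
\int(Z_Bg+\delta_Bg)=0. \tag{D1}
$$

At an isometry, the holomorphic differential of $YB$ is $\zeta\mapsto(I-KK^\dagger)(W\zeta B-\zeta AB)$. Its trace is

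$$
\delta_B=(\operatorname{Tr}W-\operatorname{Tr}A)\operatorname{Tr}B-(m-d)\operatorname{Tr}AB .
$$

At an isometry we also have

$$
Z_BA=SB,\qquad\bar Z_BA=B^\dagger S,\qquad\bar Z_BY=-KB^\dagger S .
$$

Put $\nabla_Bf=Z_Bf+\delta_Bf$, and let $B$ run over the matrix units $|i\rangle\langle j|$. Apply Eq. (D1) to $(A-O)_{ij}\bar ff$ and sum over $i,j$. Since $Z_B\bar f=0$ and $\sum_{i,j}(S|i\rangle\langle j|)_{ij}=d\operatorname{Tr}S$, Cauchy–Schwarz gives

$$
\Big(d\int|f|^2\operatorname{Tr}S\Big)^2\le\int|f|^2\|A-O\|^2\cdot\sum_B\int|\nabla_Bf|^2. \tag{D2}
$$

The conjugate of Eq. (D1), applied to $\bar f\,\nabla_Bf$, gives $\int|\nabla_Bf|^2=-\int\bar f\,\bar Z_B\nabla_Bf$. Now $\sum_BB^\dagger SB=(\operatorname{Tr}S)I$. As $f$ is holomorphic and homogeneous, Euler's identity yields

$$
\sum_B\bar Z_BZ_Bf=-(\operatorname{Tr}S)\sum_{a,j}K_{aj}\frac{\partial f}{\partial K_{aj}}=-n(\operatorname{Tr}S)f .
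$$

Similarly,

$$
\sum_B\bar Z_B\delta_B=-\sum_B\big[\operatorname{Tr}(B^\dagger S)\operatorname{Tr}B+(m-d)\operatorname{Tr}(B^\dagger SB)\big]=-[1+d(m-d)]\operatorname{Tr}S .
$$

So $\sum_B\int|\nabla_Bf|^2=n'\int|f|^2\operatorname{Tr}S$. Inserting this in Eq. (D2) proves the lemma. ∎

### 2. Proof of Theorem 4

One use of the measurement is an application of $K$ followed by a basis measurement. Pad the strategy to exactly $n$ uses and purify it. Its final state vector is a homogeneous holomorphic polynomial of degree $n$ in $K$, and these vectors span a finite-dimensional space. On that space, the final measurement has a positive matrix density with respect to its trace measure. The likelihood of each output $\hat w$ is therefore a finite sum of terms $|f(K)|^2$.

Apply Lemma D1 to each term, and integrate over the outputs. With $\Delta=\mathbb E\|O_{\hat w}-O\|^2$, we obtain $\mathbb E\operatorname{Tr}S\le n'\Delta/d^2$. Hence, for $0<\theta\le1$,

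$$
\Big(1+\frac{\theta n'}{d^2}\Big)\Delta\ge\mathbb E_K\inf_w\big[\|A_0-O_0\|^2+\theta\operatorname{Tr}S\big]. \tag{D3}
$$

Let $\Phi=\sum_adq_a|t_a)(t_a|$ act on traceless Hermitian operators. It has trace $d-1$, and $0\preceq\Phi\preceq1$ by Eq. (B4). Since $A_0=\sum_adq_a(w_a-\bar w)t_a$, this operator lies in the range of $\Phi$, and $d\,v(w)\ge\langle A_0,\Phi^+A_0\rangle$. Minimizing in an eigenbasis of $\Phi$ shows that the infimum in Eq. (D3) is at least

$$
\langle O_0,\chi(\Phi)O_0\rangle,\qquad\chi(s)=\frac{\theta(1-s)}{s+\theta(1-s)} .
$$

The function $\chi$ is convex on $[0,1]$. The law of $K$ is invariant under $K\mapsto KU$, and unitary conjugation acts irreducibly on traceless Hermitian operators. So $\mathbb E\chi(\Phi)$ is a scalar. The mean eigenvalue of $\Phi$ is $1/(d+1)$, and by Jensen's inequality this scalar is at least $\theta d/(1+\theta d)$.

Choose $\theta=\sqrt{d/n'}$, which is at most $1$ because $m>d$. Then

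$$
\Delta\ge\|O_0\|^2\Big(1+\sqrt{n'/d^3}\Big)^{-2}.
$$

Finally, $\mathrm{MSE}\ge\Delta/[d(d+1)]$ by Eq. (1). ∎

### 3. Proof of Corollary 5

The lower bound follows from Theorem 4, since $n'\le n+\alpha d^3$. From here on, constants may depend on $\alpha$. For the upper bound, apply Theorem 3 with the constant readout $w_a=\operatorname{Tr}O/d$, and with the exact readout of smallest variance. Since $D\lesssim d$, it suffices to prove

$$
\mathbb E(1+\beta)^2\lesssim1,\qquad\mathbb E\big[(1+\beta)^2v_\star\big]\lesssim\|O_0\|^2. \tag{D4}
$$

With $g_a$ as in Lemma C1, a Haar POVM can be written as

$$
\mu_a=\frac dmH^{-1/2}g_ag_a^\dagger H^{-1/2},\qquad H=\frac dm\sum_ag_ag_a^\dagger .
$$

Let $h_-\le h_+$ be the extreme eigenvalues of $H$. Put $u_a=g_a/|g_a|$ and $B'=H^{-1/2}BH^{-1/2}$.

*The overlap —* For traceless $B$ of norm one,

$$
|\langle B,\tau_a\rangle|\le h_+|\langle B',u_au_a^\dagger\rangle|,\qquad\|B'\|\le1/h_-,\qquad|\operatorname{Tr}B'|\le\sqrt d\,\|H-I\|_\infty/h_- .
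$$

Hence

$$
\beta\le2\frac{h_+^2}{h_-^2}\Big([\![u_au_a^\dagger-I/d]\!]^2+\frac md\|H-I\|_\infty^2\Big). \tag{D5}
$$

Since $u_au_a^\dagger-I/d=\mathbb E[g_ag_a^\dagger-g'_ag_a'^\dagger\mid u_a]$, Lemma C1 shows that the first term in parentheses is $\lesssim_*1$. The Gaussian norm bounds give the same for the second term, for $h_+$, and for $\max_a|g_a|^2$.

*The variance —* Let $\varsigma$ be the smallest eigenvalue of $m^{-1}\sum_a|dg_ag_a^\dagger)(dg_ag_a^\dagger|$ on Hermitian operators. We have $q_a\le|g_a|^2/(mh_-)$ and $\|B'\|\ge\|B\|/h_+$. So for every Hermitian $B$,

$$
\sum_a\frac{\langle B,\mu_a\rangle^2}{q_a}\ge\frac{h_-\varsigma\,\|B\|^2}{h_+^2\max_a|g_a|^2}.
$$

The solution of $O_x=O_0$ that minimizes $\sum_aq_ax_a^2$ then shows that

$$
v_\star\le\frac{h_+^2\max_a|g_a|^2}{h_-\varsigma}\,\|O_0\|^2. \tag{D6}
$$

*Negative moments —* We use two published results.

- A nonzero real polynomial $G$ of degree at most two in Gaussian variables satisfies $\Pr[|G|\le t(\mathbb EG^2)^{1/2}]\le(c_0t)^{1/2}$ for all $t>0$, with $c_0$ absolute [16].
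- Suppose that every nonzero linear functional of an isotropic random vector in $\mathbb R^s$ satisfies this inequality. Let $\hat\Sigma$ be the empirical second-moment matrix of $m$ independent copies. For each $p$, $\mathbb E\lambda_{\min}(\hat\Sigma)^{-p}$ is bounded once $m/s$ exceeds a constant. The bound and the constant depend only on $p$ and $c_0$ [17, Theorem 4 and Corollary 4].

Apply these results to $\sqrt{2d}\,g_a$, viewed as a real vector, and to the whitened version of $dg_ag_a^\dagger$. For the latter, note that $\mathbb E\langle B,dg_ag_a^\dagger\rangle^2=\|B\|^2+(\operatorname{Tr}B)^2\ge\|B\|^2$. For $m\ge\alpha_0d^2$ with $\alpha_0$ large enough, we obtain $\mathbb Eh_-^{-12}\lesssim1$ and $\mathbb E\varsigma^{-12}\lesssim1$. Hölder's inequality and Eqs. (D5) and (D6) now give Eq. (D4). ∎
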